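# CONJUGACY CORRESPONDENCES FOR SADDLE FUNCTIONS: ARBITRARY COUPLINGS AND A CONVERSE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** McLinden's partial conjugacy correspondence among classes of closed saddle functions is extended from finite-dimensional spaces to arbitrary sets with real-valued couplings, closures being taken relative to the couplings. It is deduced from a more general minimax formula, which needs no splitting of the variables. For vector spaces in duality, not all zero, a converse holds: up to elementary transformations, this formula gives every order-reversing isomorphism among closed proper classes. When the two arguments range over Fréchet spaces, partial conjugates exhaust these correspondences exactly when one of the spaces is finite-dimensional. For separable Hilbert spaces the correspondences are completely classified, and on $\ell^2\times\ell^2$ there is a continuum of types.

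*Key words and phrases.* Saddle functions, partial conjugates, couplings, order isomorphisms, pairs of subspaces.

**Introduction.** McLinden [12, Theorem 1] proved that a closed proper saddle function on a finite-dimensional space can be conjugated in any selection of its concave and convex variables. The two orders of extremization give equivalent closed functions, and a second conjugation restores the original equivalence class. His theorem contains Fenchel's conjugacy, Rockafellar's conjugacy of saddle functions, and the passage between a saddle function and its convex parent [14]. These three special cases have infinite-dimensional versions; see Rockafellar [15] and, for continuity properties, Attouch, Azé and Wets [2]. McLinden's proof of the general case rests on relative interiors and recession cones, and so is tied to finite dimensions.

We strengthen his theorem in two ways. First, we prove it on arbitrary sets, with arbitrary real-valued couplings in place of the inner products, and for a larger family of transforms. Second, we show that for vector spaces in duality the larger family is complete: up to elementary transformations, no other bijection among closed proper classes reverses order in both directions. This lets us determine how far McLinden's own list is complete. It is complete if one of the two arguments is finite-dimensional, and incomplete if both range over infinite-dimensional Fréchet spaces. For separable Hilbert spaces we find all the missing correspondences and give complete invariants. The converse statements exclude the trivial case in which both spaces are zero.

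Conjugacy with respect to a general coupling is due to Moreau [13], and Lagrangians for such couplings have been studied by Balder [3] and De Lara [5], among others. Our description of a class by its parents follows [14, Theorem 34.2]. The parent identities which McLinden derives from his correspondence [12, Theorem 5] are our starting point. Order isomorphisms of purely convex functions were determined by Artstein-Avidan and Milman [1] in $\mathbb R^n$ and by Iusem, Reem and Svaiter [10] in Banach spaces; see also Cheng and Luo [4]. Lemma 3 below is their theorem in the setting of dual pairs. The Hilbert space argument draws on the theory of two subspaces and of operator ranges [9], [8], [6]. To our knowledge, neither the general minimax formula nor the classification of saddle conjugacies has been given before.

**Results and discussion.** A *frame* $(A,A',\alpha;B,B',\beta)$ consists of four nonempty sets and two functions $\alpha:A\times A'\to\mathbb R$ and $\beta:B\times B'\to\mathbb R$. For any $K:A\times B\to[-\infty,+\infty]$, define the *parents*

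$$f_K(a,b')=\sup_b\{\beta(b,b')-K(a,b)\},\qquad g_K(a',b)=\inf_a\{\alpha(a,a')-K(a,b)\}$$

and the *closures*

$$\operatorname{cl}_1K(a,b)=\inf_{a'}\{\alpha(a,a')-g_K(a',b)\},\qquad \operatorname{cl}_2K(a,b)=\sup_{b'}\{\beta(b,b')-f_K(a,b')\}.$$

Two functions are *equivalent* if they have the same closures, and $[K]$ denotes the class of $K$. We call $K$ *closed* if it is equivalent to both of its closures. It is *proper* if some $K(a,\cdot)$ is nowhere $-\infty$ and some $K(\cdot,b)$ is nowhere $+\infty$. Closed classes are ordered by writing $[K]\le[\tilde K]$ when $\operatorname{cl}_2K\le\operatorname{cl}_2\tilde K$. This is the same as requiring that some member of $[K]$ lie below some member of $[\tilde K]$.

A frame is *linear* if its sets are real vector spaces and $\alpha,\beta$ are separating bilinear pairings. The spaces then carry their weak topologies, and *isomorphism* means linear homeomorphism. For concave-convex functions on a linear frame, the definitions above are the usual ones [14]. Every closed class on a linear frame contains a concave-convex function, namely $\operatorname{cl}_2K$. Thus admitting arbitrary functions as members creates no new closed classes.

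Let $(C,C',\gamma;D,D',\delta)$ be a second frame. A *link* from the first frame to the second is a pair of bijections

$$\sigma:C'\times D\to A\times B',\qquad \tau:C\times D'\to A'\times B$$

such that the relations

$$(a,b')=\sigma(c',d),\qquad (a',b)=\tau(c,d')\tag{1}$$

imply

$$\alpha(a,a')+\delta(d,d')=\beta(b,b')+\gamma(c,c').\tag{2}$$

Write $k$ for the common value in (2). Under (1), either of the quadruples $(a,b,a',b')$ and $(c,d,c',d')$ determines the other. The variables in our main theorem are understood to be related in this way.

**THEOREM 1.** *Let two arbitrary frames be linked, and let $M$ be a closed function on $A\times B$. Then*

$$H_1(c,d)=\sup_{d'}\inf_{c'}\{k-M(a,b)\},\qquad H_2(c,d)=\inf_{c'}\sup_{d'}\{k-M(a,b)\}$$

*lie in one closed class $[H]$ on $C\times D$. This class depends only on $[M]$, and its parents are*

$$f_H=-g_M\circ\tau,\qquad g_H=-f_M\circ\sigma.$$

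*For every $H\in[H]$, the functions*

$$M_1(a,b)=\sup_{b'}\inf_{a'}\{k-H(c,d)\},\qquad M_2(a,b)=\inf_{a'}\sup_{b'}\{k-H(c,d)\}$$

*lie in $[M]$. The map $[M]\mapsto[H]$ is a bijection between the closed classes of the two frames. Both it and its inverse preserve properness and reverse order.*

EXAMPLE 1 (*Partial conjugacy*). Take arbitrary real-valued functions $\langle u,z\rangle$, $\langle x,s\rangle$, $\langle v,w\rangle$, $\langle y,t\rangle$ on nonempty sets $U\times Z$, $X\times S$, $V\times W$, $Y\times T$. Put

$$\begin{aligned}
A&=U\times X,& A'&=Z\times S,& \alpha&=\langle u,z\rangle+\langle x,s\rangle,\\
B&=V\times Y,& B'&=W\times T,& \beta&=\langle v,w\rangle+\langle y,t\rangle,\\
C&=Z\times Y,& C'&=U\times T,& \gamma&=\langle u,z\rangle-\langle y,t\rangle,\\
D&=W\times X,& D'&=V\times S,& \delta&=\langle v,w\rangle-\langle x,s\rangle.
\end{aligned}$$

The rearrangements $\sigma(u,t,w,x)=(u,x,w,t)$ and $\tau(z,y,v,s)=(z,s,v,y)$ form a link with $k=\langle u,z\rangle+\langle v,w\rangle$. The variables $s,t$ drop out of the extrema, so that

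$$H_1(z,y,w,x)=\sup_v\inf_u\{\langle u,z\rangle+\langle v,w\rangle-M(u,x,v,y)\},\tag{3}$$

and $H_2,M_1,M_2$ likewise take McLinden's form. When the four couplings are separating bilinear pairings, in any dimension, we call the resulting map on proper classes a *partial conjugacy*. The minus signs in $\gamma$ and $\delta$ then have no effect on the closures. Together with the next example, the finite-dimensional case gives [12, Theorem 1].

EXAMPLE 2 (*Linear links*). For linear frames, pair $A\times B'$ with $A'\times B$ by $\alpha-\beta$, and pair $C'\times D$ with $C\times D'$ by $\gamma-\delta$. Every isomorphism $\sigma:C'\times D\to A\times B'$ forms a link with its inverse adjoint $\tau$. We denote the resulting map on proper classes by $\Phi_\sigma$.

Here $k$ is bilinear in $(c,d')$ and $(c',d)$. If $M$ is concave-convex, $k-M(a,b)$ is therefore concave in $(c,d')$ and convex in $(c',d)$. Extremization over $c'$ and $d'$ as in Theorem 1 preserves these properties in the remaining variables, so $H_1$ and $H_2$ are concave-convex. The same holds for $M_1$ and $M_2$ when $H$ is concave-convex.

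EXAMPLE 3 (*Twisted partial conjugacy*). Use the frames of Example 1 with separating bilinear pairings. Let $E:T\to X$ be continuous and linear, with adjoint $E^*:S\to Y$. The maps

$$\sigma(u,t,w,x)=(u,x+Et,w,t),\qquad \tau(z,y,v,s)=(z,s,v,y+E^*s)$$

form a link, and

$$H_1(z,y,w,x)=\sup_{v,s}\inf_{u,t}\{\langle u,z\rangle+\langle v,w\rangle+\langle Et,s\rangle-M(u,x+Et,v,y+E^*s)\}.\tag{4}$$

The case $E=0$ is partial conjugacy.

We come now to the converse. In Theorems 2–4 all frames are linear. Let $\mathcal S(A,B)$ be the ordered set of closed proper classes on $A\times B$. A *conjugacy* is any bijection $\Phi:\mathcal S(A,B)\to\mathcal S(C,D)$ such that $\Phi$ and $\Phi^{-1}$ reverse order. No formula or continuity is assumed.

An *elementary transformation* $\mathcal S(A,B)\to\mathcal S(A_1,B_1)$ is a map induced by $M\mapsto\tilde M$, where

$$\tilde M(a,b)=\lambda M(ia,jb)+e(a,b).\tag{5}$$

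Here $\lambda>0$, the maps $i:A_1\to A$ and $j:B_1\to B$ are affine homeomorphisms, and the real function $e$ is continuous and affine in each variable separately. Two conjugacies have the same *type* if one is obtained from the other by composing on both sides with elementary transformations.

**THEOREM 2.** *If $A\times B\ne\{0\}$, every conjugacy $\mathcal S(A,B)\to\mathcal S(C,D)$ equals $\Phi_\sigma\circ\Theta$ for some isomorphism $\sigma:C'\times D\to A\times B'$ and some elementary transformation $\Theta$ of $\mathcal S(A,B)$.*

The zero case must be excluded, since then $\mathcal S(A,B)=\mathbb R$ and every decreasing bijection is a conjugacy. The next theorem says when McLinden's formula suffices.

**THEOREM 3.** *Suppose $A\times B\ne\{0\}$.*

(i) *If $A$ or $B$ is finite-dimensional, every conjugacy defined on $\mathcal S(A,B)$ has the type of a partial conjugacy.*

(ii) *If $A,B,C,D$ have finite dimensions $\mu,\nu,\mu',\nu'$, conjugacies $\mathcal S(A,B)\to\mathcal S(C,D)$ exist if and only if $\mu+\nu=\mu'+\nu'$. They then fall into exactly $1+\min\{\mu,\nu,\mu',\nu'\}$ types.*

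(iii) *If $A$ and $B$ are infinite-dimensional Fréchet spaces paired with their duals, some conjugacy defined on $\mathcal S(A,B)$ does not have the type of any partial conjugacy.*

In separable Hilbert spaces, the operator $E$ in (4) supplies everything that is missing. Call a twisted partial conjugacy on such spaces *reduced* if at least one of $U,V$ is zero, and both are zero when $E$ is not compact. Its *index* is

$$\dim U-\dim V\in\mathbb Z\cup\{\pm\infty\}.$$

Two operators $E,E_1$ are *equivalent* if $E_1=JEJ'$ for some isomorphisms $J,J'$.

**THEOREM 4.** *Let $A,B$ be separable Hilbert spaces, not both zero, paired with their duals. Every conjugacy defined on $\mathcal S(A,B)$ has the type of a reduced twisted partial conjugacy. Two reduced ones have the same type if and only if their indices are equal and their operators are equivalent. For $A=B=\ell^2$ there are exactly $2^{\aleph_0}$ types.*

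Finally we return to nonlinear frames, and give a condition under which Theorem 1 becomes a statement about individual functions. Let $\mathcal A$ be the set of real-valued functions on $A$ that are infima of functions $\alpha(\cdot,a')+r$, with $r\in\mathbb R$. Let $\mathcal B$ be the set of real-valued functions on $B$ that are suprema of functions $\beta(\cdot,b')+r$.

**THEOREM 5.** *Suppose that $A,A',B,B'$ are compact metric spaces, that $\alpha,\beta$ are continuous, and that $\mathcal A,\mathcal B$ are convex sets. Then every closed proper class has only one member. The closed proper functions are exactly those $K$ with $K(\cdot,b)\in\mathcal A$ and $K(a,\cdot)\in\mathcal B$ for all $a,b$.*

The convexity hypothesis is a form of nonnegative cross-curvature. This was shown for smooth couplings by Figalli, Kim and McCann [7], and without smoothness by Léger, Todeschi and Vialard [11].

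EXAMPLE 4 (*Spheres*). In Example 1, let $U=Z$, $X=S$, $V=W$, $Y=T$ be round spheres. Use $\frac12\operatorname{dist}^2$ for the first two couplings and $-\frac12\operatorname{dist}^2$ for the last two. On a product of spheres, the real-valued infima of functions $\frac12\operatorname{dist}^2(\cdot,a')+r$ form a convex set [11, §§2.6 and 4.1]. Theorem 5 therefore applies to both frames. For every closed proper $M$, the extrema in (3) commute at every point, and $M_1=M_2=M$.

**Proofs.** Call extended-real-valued functions $f$ on $A\times B'$ and $g$ on $A'\times B$ a *conjugate pair* if

$$\begin{aligned}
g(a',b)&=\inf_{a,b'}\{f(a,b')+\alpha(a,a')-\beta(b,b')\},\\
f(a,b')&=\sup_{a',b}\{g(a',b)-\alpha(a,a')+\beta(b,b')\}.
\end{aligned}\tag{6}$$

Since the couplings are finite, no undefined sums occur.

LEMMA 1. *In any frame, $[K]\mapsto(f_K,g_K)$ is a bijection from the closed classes onto the conjugate pairs. The class corresponding to $(f,g)$ consists of all $K$ satisfying*

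$$\beta(b,b')-f(a,b')\le K(a,b)\le\alpha(a,a')-g(a',b)\quad\text{for all }a,b,a',b'.\tag{7}$$

*Its members are proper unless $f,g$ are both identically $+\infty$ or both identically $-\infty$, in which cases they are improper.*

PROOF. We have $\operatorname{cl}_2K\le K$, whence $f_{\operatorname{cl}_2K}\ge f_K$. The opposite inequality follows from $\operatorname{cl}_2K\ge\beta-f_K$. Similarly $g_{\operatorname{cl}_1K}=g_K$. Thus two functions are equivalent exactly when they have the same parents.

For $(f,g)=(f_K,g_K)$, the right sides of (6) are $g_{\operatorname{cl}_2K}$ and $f_{\operatorname{cl}_1K}$. Hence $K$ is closed exactly when its parents form a conjugate pair. Also, every $K$ satisfies (7) with its own parents.

Now let $(f,g)$ be a conjugate pair. By (6), $\beta-f\le\alpha-g$, so (7) has a solution. Any solution $K$ has $f_K\le f$ and $g_K\ge g$. Applying (7) to $K$ and its own parents gives

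$$f_K\ge g_K-\alpha+\beta\ge g-\alpha+\beta,\qquad g_K\le f_K+\alpha-\beta\le f+\alpha-\beta.$$

By (6), $f_K\ge f$ and $g_K\le g$. So the parents of $K$ are $f$ and $g$.

If $f$ takes the value $-\infty$, then (6) gives $g\equiv-\infty$ and $f\equiv-\infty$, so $K\equiv+\infty$. If $f\equiv+\infty$, then $g\equiv+\infty$ and $K\equiv-\infty$. In every other case $f$ is finite somewhere, and by (6) so is $g$. Then (7) shows that $K$ is proper. ∎

PROOF OF THEOREM 1. Put $f=-g_M\circ\tau$ and $g=-f_M\circ\sigma$. Under (1) we have $\gamma-\delta=\alpha-\beta$. Fix $(c',d)$ and let $(a,b')=\sigma(c',d)$. Since $\tau$ is bijective and $M$ is closed,

$$\inf_{c,d'}\{f(c,d')+\gamma-\delta\}=\inf_{a',b}\{-g_M(a',b)+\alpha-\beta\}=-f_M(a,b')=g(c',d).$$

Likewise, fixing $(c,d')$ and letting $(a',b)=\tau(c,d')$, we get

$$\sup_{c',d}\{g(c',d)-\gamma+\delta\}=\sup_{a,b'}\{-f_M(a,b')-\alpha+\beta\}=-g_M(a',b)=f(c,d').$$

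So $(f,g)$ is a conjugate pair for the second frame. Let $[H]$ be its class, which depends only on $[M]$.

Subtract the three members of (7), written for $M$, from $k$. By (2),

$$\delta(d,d')-f(c,d')\le k-M(a,b)\le\gamma(c,c')-g(c',d).$$

The left member does not involve $c'$, and the right member does not involve $d'$. Therefore

$$\sup_{d'}\{\delta(d,d')-f(c,d')\}\le H_1(c,d)\le H_2(c,d)\le\inf_{c'}\{\gamma(c,c')-g(c',d)\}.$$

By Lemma 1, $H_1$ and $H_2$ belong to $[H]$.

The pair $(\tau^{-1},\sigma^{-1})$ links the second frame to the first, with the same $k$. Apply what has just been proved to any $H\in[H]$. The parents of $M_1$ and $M_2$ are then $-g\circ\sigma^{-1}=f_M$ and $-f\circ\tau^{-1}=g_M$, so both functions lie in $[M]$. By symmetry, the two maps on classes are mutually inverse.

The parent formulas send the two exceptional pairs of Lemma 1 to exceptional pairs, in both directions. Hence properness is preserved. Finally, $[K]\le[\tilde K]$ is equivalent to $f_K\ge f_{\tilde K}$, and by (6) to $g_K\ge g_{\tilde K}$. The parent formulas therefore reverse order in both directions. ∎

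For Theorem 2 we need two lemmas. The first recognizes elementary transformations by their action on parents.

LEMMA 2. *For linear frames, (5) induces a map on closed proper classes. The maps so induced are exactly those acting on the first parent by*

$$f\mapsto\lambda f\circ\psi+\ell,$$

*where $\lambda>0$, $\ell$ is continuous and affine, and $\psi:A_1\times B_1'\to A\times B'$ is an affine homeomorphism whose linear part maps $\{0\}\times B_1'$ onto $\{0\}\times B'$. The same holds for the second parent, with a linear part mapping $A_1'\times\{0\}$ onto $A'\times\{0\}$.*

PROOF. The closures are envelopes of continuous affine majorants or minorants in one variable. They therefore commute with (5), which gives the first assertion.

Write $jb=J(b-b_0)$ with $J$ an isomorphism. Write $e(a,b)=\langle b,\rho(a)\rangle+e_0(a)$, where $\rho:A_1\to B_1'$ and $e_0$ are continuous and affine. A change of variable gives

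$$f_{\tilde M}(a,b')=\lambda f_M\big(ia,\ \lambda^{-1}(J^{-1})^*(b'-\rho(a))\big)+\langle b_0,b'-\rho(a)\rangle-e_0(a),$$

which has the stated form.

Conversely, let $\lambda,\psi,\ell$ be as stated. Both $\psi$ and $\psi^{-1}$ are block triangular. Hence $\psi(a,b')=(ia,Q(b'-\rho(a)))$, with $i$ an affine homeomorphism, $Q$ an isomorphism, and $\rho$ continuous and affine. Define $J$ by $(J^{-1})^*=\lambda Q$. Choose $b_0$ to match the dependence of $\ell$ on $b'$, and then choose $e_0$ to match the rest of $\ell$. The displayed formula becomes $\lambda f_M\circ\psi+\ell$. The proof for the second parent is symmetric. ∎

For a space $P$ with the weak topology of a separating duality, let $\Gamma(P)$ be the set of proper lower semicontinuous convex functions on $P$. The next lemma and its method come from [1] and [10]. We include a proof because we need it for general dual pairs. It uses the fundamental theorem of affine geometry: a bijection between real vector spaces, the first of dimension at least two, is affine if it and its inverse map lines onto lines.

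LEMMA 3. *If $P\ne\{0\}$, every order isomorphism $\Lambda:\Gamma(P)\to\Gamma(P_1)$ has the form $\Lambda f=\lambda f\circ\psi+\ell$, where $\lambda>0$, $\ell$ is continuous and affine, and $\psi:P_1\to P$ is a uniquely determined affine homeomorphism.*

PROOF. Let $\iota_{p,r}$ equal $r\in\mathbb R$ at $p$ and $+\infty$ elsewhere. These are exactly the elements of $\Gamma(P)$ whose majorants form a chain. By Fenchel conjugacy, the continuous affine functions are exactly the elements whose minorants form a chain. Thus $\Lambda$ and $\Lambda^{-1}$ preserve both families.

Define a bijection $\theta:P\times\mathbb R\to P_1\times\mathbb R$ by $\Lambda\iota_{p,r}=\iota_{\theta(p,r)}$. Since $f(p)\le r$ means $f\le\iota_{p,r}$, we have $\theta(\operatorname{epi}f)=\operatorname{epi}\Lambda f$. Two points lie on one vertical line exactly when their functions $\iota$ are comparable. So $\theta$ maps vertical lines increasingly onto vertical lines, and hence maps the graph of $f$ onto the graph of $\Lambda f$.

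A nonvertical line is the intersection of the graphs of all continuous affine functions through two given points of it. Indeed, by separation, such functions take arbitrarily prescribed values on any finite affinely independent set. It follows that $\theta$ and $\theta^{-1}$ map all lines onto lines, so $\theta$ is affine. Consequently

$$\theta^{-1}(q,r)=\big(\psi q,\ (r-\ell(q))/\lambda\big)$$

with $\psi$ an affine bijection, $\ell$ affine and $\lambda>0$. This gives the formula for $\Lambda$.

Taking $f=0$ shows that $\ell$ is continuous. Taking $f$ continuous and linear then shows that $\psi$ is weakly continuous. The same argument applies to $\psi^{-1}$. Finally, the domains of the functions $\Lambda\iota_{p,r}$ determine $\psi$. ∎

PROOF OF THEOREM 2. By Lemma 1 and the Fenchel–Moreau theorem, $[M]\mapsto f_M$ is an order-reversing isomorphism of $\mathcal S(A,B)$ onto $\Gamma(A\times B')$. Likewise, $[H]\mapsto-g_H$ is an order isomorphism of $\mathcal S(C,D)$ onto $\Gamma(C'\times D)$. Given a conjugacy $\Phi$, Lemma 3 therefore yields

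$$-g_{\Phi[M]}(q)=\lambda f_M(\sigma q+p_0)+\ell(q),\qquad q\in C'\times D,\tag{8}$$

for a unique isomorphism $\sigma$ and some $p_0\in A\times B'$. By Lemma 2, $f\mapsto\lambda f(\cdot+p_0)+\ell\circ\sigma^{-1}$ is induced by an elementary transformation $\Theta$. By Theorem 1, $\Phi_\sigma\Theta[M]$ has the same second parent as $\Phi[M]$. Hence $\Phi=\Phi_\sigma\circ\Theta$. ∎

Using the $\sigma$ in (8), attach to a conjugacy the *triple* $(P,L,N)$, where

$$P=A\times B',\qquad L=\{0\}\times B',\qquad N=\sigma(C'\times\{0\}).$$

Both $L$ and $N$ are topologically complemented in $P$. Two triples are *isomorphic* if an isomorphism of the ambient spaces matches the corresponding subspaces. The triple of Example 3 will be denoted by $\Delta(U,W,E)$. It is given by

$$P=U\times X\times W\times T,\qquad L=\{(0,0,w,t)\},\qquad N=\{(u,Et,0,t)\}.\tag{9}$$

LEMMA 4. *Two conjugacies on nonzero linear frames have the same type if and only if their triples are isomorphic.*

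PROOF. Let $\Phi,\Phi_1$ have linear parts $\sigma,\sigma_1$ in (8). Suppose $\Phi_1=\Theta'\Phi\Theta$ with $\Theta,\Theta'$ elementary. Let $\omega:P\to P_1$ be the linear part of the substitution by which $\Theta$ acts on first parents. Let $\omega'$ be the corresponding map for $\Theta'$ on second parents. Then $\sigma_1=\omega\sigma\omega'$. By Lemma 2, $\omega L=L_1$ and $\omega'(C_1'\times\{0\})=C'\times\{0\}$. Hence $\omega N=N_1$.

Conversely, let $\omega:P\to P_1$ be an isomorphism of triples. By Lemma 2, $f\mapsto f\circ\omega$ defines an elementary transformation $\Theta$. By (8), the map $\Theta'=\Phi_1(\Phi\Theta)^{-1}$ acts on second parents as $g\mapsto\lambda g\circ\psi+\ell$, where $\psi$ has linear part $\sigma^{-1}\omega^{-1}\sigma_1$. This linear part maps $C_1'\times\{0\}$ onto $C'\times\{0\}$, so $\Theta'$ is elementary. ∎

PROOF OF THEOREM 3. By Lemma 4 and (9), a conjugacy has the type of a partial conjugacy exactly when there are topological direct decompositions

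$$P=U\oplus X\oplus W\oplus T,\qquad L=W\oplus T,\qquad N=U\oplus T.\tag{10}$$

For sufficiency, take $Z,S,V,Y$ to be the continuous duals of $U,X,W,T$.

(i) Put $T=L\cap N$. Suppose first that $B$ is finite-dimensional. Then so is $L$, and we can write $L=W\oplus T$ and $N=U\oplus T$ topologically. The subspace $N\oplus W$ is the sum of a complemented subspace and a finite-dimensional one, so it has a topological complement $X$. This gives (10).

Suppose instead that $A$ is finite-dimensional. Then $T$ is closed and of finite codimension in $N$, so $N=U\oplus T$ with $U$ finite-dimensional. Thus $T$ is complemented in $N$, hence in $P$, hence in $L$. Write $L=W\oplus T$. Since $U\cap L=\{0\}$ and $L$ is closed and of finite codimension, there is a finite-dimensional $X$ completing (10).

(ii) The dimension condition is necessary because $\sigma$ is an isomorphism. Assume that it holds. In (10), the number $p=\dim U=\dim N-\dim(L\cap N)$ is an invariant of the triple. It determines the triple, because

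$$\dim X=\mu-p,\qquad \dim T=\mu'-p,\qquad \dim W=\nu'-\mu+p.$$

Example 1 realizes every $p\ge0$ for which these numbers are nonnegative. Thus $\max\{0,\mu-\nu'\}\le p\le\min\{\mu,\mu'\}$, which gives $1+\min\{\mu,\nu,\mu',\nu'\}$ values.

(iii) In Example 3 take $U=V=\{0\}$, $X=A$ and $Y=B$. Choose linearly independent vectors $x_n\in X$ and a biorthogonal sequence $(y_n,t_n)$ in $Y\times T$. Since the Fréchet topologies are metrizable, we can rescale so that, in those topologies, $y_n\to0$ and $\sum x_n$ converges absolutely for every continuous seminorm. The series

$$Et=\sum_n\langle y_n,t\rangle x_n,\qquad E^*s=\sum_n\langle x_n,s\rangle y_n$$

then converge and define mutually adjoint maps. In particular, $E$ is weakly continuous.

The range of $E$ contains every $x_n$. It is covered by the integer multiples of the compact set $\{\sum r_nx_n:|r_n|\le1\}$. If it were closed, Baire's theorem would make it locally compact and hence finite-dimensional. So the range is not closed, and therefore not weakly closed. By (9), $L+N=(\operatorname{range}E)\times T$ is not closed in $P$. This rules out (10). ∎

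PROOF OF THEOREM 4. Here $P$ is a separable Hilbert space. Weak and norm topologies give the same closed subspaces and the same isomorphisms of Hilbert spaces. By Lemma 4 it suffices to classify the triples.

We first bring $(P,L,N)$ to the form (9). Let $\pi$ be the orthogonal projection onto $L$. Define a self-adjoint operator $Q$ on $N$ by $\langle Q\xi,\eta\rangle=\langle\pi\xi,\pi\eta\rangle$. Let $U$ and $N^+$ be its spectral subspaces for $[0,\frac12)$ and $[\frac12,1]$. Then $I-\pi$ is bounded below on $U$, and $\pi$ is bounded below on $N^+$. So $(I-\pi)U$ and $T=\pi N^+$ are closed. Put

$$W=L\ominus T,\qquad X=L^\perp\ominus(I-\pi)U.$$

Then $P=U\oplus X\oplus W\oplus T$, and the sum is topological by the open mapping theorem. For $\xi\in N^+$ and $\eta\in U$,

$$\langle(I-\pi)\xi,(I-\pi)\eta\rangle=\langle(I-Q)\xi,\eta\rangle=0.$$

Hence $E=(I-\pi)(\pi|_{N^+})^{-1}$ maps $T$ boundedly into $X$, and $N^+$ is its graph. The triple is thus isomorphic to $\Delta(U,W,E)$.

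Next we reduce it. For a Hilbert space $G$, the map $(x,t)\mapsto(x,t-x)$ of $G\times G$ preserves $\{0\}\times G$ and carries the diagonal onto $G\times\{0\}$. Therefore

$$\Delta(U,W,E\oplus I_G)\cong\Delta(U\oplus G,W\oplus G,E).\tag{11}$$

Using (11) from right to left, we can make one of $U,W$ zero. Suppose the resulting $E$ is not compact. For some $\varepsilon>0$, the spectral subspace $T_1$ of $|E|$ for $[\varepsilon,\infty)$ is then infinite-dimensional. The operator $E$ maps $T_1$ isomorphically onto a closed subspace, and maps $T_1^\perp$ into the orthogonal complement of that subspace. So $E$ is equivalent to $E_0\oplus I_{\ell^2}$ for some $E_0$.

Equivalent operators $E$ and $JEJ'$ give isomorphic triples, by the map $(u,x,w,t)\mapsto(u,Jx,w,J'^{-1}t)$. Consequently, by (11) and separability,

$$\Delta(U,W,E)\cong\Delta(U\oplus\ell^2,W\oplus\ell^2,E_0)\cong\Delta(\ell^2,\ell^2,E_0)\cong\Delta(0,0,E).$$

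Since $\dim V=\dim W$, a reduced form exists. We have also shown that equal indices and equivalent operators give the same type.

It remains to recover the index and the operator of a reduced form from its triple. By (9), the quotient maps

$$N\to P/L,\qquad L\to P/N\tag{12}$$

are equivalent to $I_U\oplus E$ and $I_W\oplus E$, respectively. For the second, identify $P/N$ with $W\times X$ by $(u,x,w,t)\mapsto(w,Et-x)$. The equivalence classes of these two maps are invariants of the triple. There are three cases.

If neither map is compact, then $E$ is not compact, because one of $U,W$ is zero. The index is then $0$.

If just one map is compact, the index is $+\infty$ when it is the second and $-\infty$ when it is the first.

If both maps are compact, then $U$ and $W$ are finite-dimensional. The coordinate projection onto $L$ restricts to a Fredholm operator $N\to L$ of index $\dim U-\dim W$. Any two bounded projections onto $L$ differ by an operator vanishing on $L$. On $N$, this difference factors through the compact map $N\to P/L$. The Fredholm index is therefore independent of the projection, and so is an invariant of the triple. (It is the familiar essential codimension.)

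Thus the triple determines the index. It then determines $E$ up to equivalence: $E$ is equivalent to the second map in (12) when the index is nonnegative, and to the first otherwise.

Finally, equivalent compact operators have singular values that are comparable up to constant factors. The operators $\operatorname{diag}(n^{-\kappa})$ on $\ell^2$, for $\kappa>0$, are therefore pairwise inequivalent. With $U=V=\{0\}$ they give $2^{\aleph_0}$ types on $\ell^2\times\ell^2$. There are no more, since there are only $2^{\aleph_0}$ bounded operators between the spaces $\mathbb R^n$ and $\ell^2$. ∎

PROOF OF THEOREM 5. Fix $(a_0,b_0)$. For $h\in C(A)$, let

$$F(h)=\inf_{a'}\Big\{\alpha(a_0,a')+\sup_a\,[h(a)-\alpha(a,a')]\Big\}.$$

This is the value at $a_0$ of the least member of $\mathcal A$ above $h$. Similarly, for $h\in C(B)$, let $G(h)$ be the value at $b_0$ of the greatest member of $\mathcal B$ below $h$. Both functionals are nondecreasing and commute with the addition of constants, so both are continuous. Since $\mathcal A$ and $\mathcal B$ are convex sets, $F$ is convex and $G$ is concave.

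Hence $F$ is the supremum of its continuous affine minorants $h\mapsto\int h\,dm+r$, and $G$ is the infimum of its continuous affine majorants $h\mapsto\int h\,dn+s$. Monotonicity and the rule for constants force $m$ and $n$ to be probability measures. For continuous $K$, Fubini's theorem gives

$$\int G(K(a,\cdot))\,dm(a)+r\le\iint K\,dm\,dn+r+s\le\int F(K(\cdot,b))\,dn(b)+s.$$

Take the supremum over $(m,r)$ and the infimum over $(n,s)$. Since $(a_0,b_0)$ was arbitrary,

$$\operatorname{cl}_1\operatorname{cl}_2K\le\operatorname{cl}_2\operatorname{cl}_1K.\tag{13}$$

Now consider a closed proper class. Its parents are finite somewhere, and the couplings are bounded and uniformly continuous. By (6), the parents are bounded and continuous. The least member $K$ of the class is therefore continuous. For this $K$, the left side of (13) is the greatest member of the class, and the right side is $K$. So the class has only one member, which is fixed by both closures.

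A real-valued function is fixed by both closures exactly when its sections belong to $\mathcal A$ and $\mathcal B$. Every such function is closed and proper, which completes the proof. ∎
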